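# As Rigid as the Dense Graph: Linear-Size Sparsifiers for the Squared-Distance Error of Cutoff Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Molecular models replace dense distance graphs by sparse ones, and rigidity is the usual justification. However, rigidity only says when two arrangements agree exactly. It does not say whether the sparse graph measures their disagreement correctly. We prove that a linear number of edges can do so. For every cloud of $m$ points in a fixed dimension, generic or not, every radial cutoff graph has a reweighted subgraph with $O(m/\varepsilon^4)$ edges that preserves the sum of squared errors in squared distances within a factor $1\pm\varepsilon$. The guarantee holds simultaneously for all other arrangements, however distant and in any dimension. The order $m/\varepsilon^4$ is optimal for the complete graph until it reaches $m^2$. The same size suffices for squared-distance multidimensional scaling of arbitrary dissimilarities in a fixed target dimension. For errors in unsquared distances, including distance RMSD, we obtain $O_{d,\varepsilon}(m\log 2\Phi)$ edges for distinct points in $\mathbb R^d$, where $\Phi$ is the ratio of the largest to the smallest distance. In contrast, some geometric graphs with quadratically many edges cannot lose a single edge.

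## 1 Introduction

Pairwise distances are the basic input of invariant graph neural networks (GNNs), and they underlie structure comparison and elastic network models. All pairwise distances determine a molecule up to rigid motion, but there are quadratically many of them. A small radial cutoff removes most pairs at the risk of losing connectivity and rigidity, while a large cutoff gives a dense graph again.

Wang et al. (2025) document this tradeoff on proteins and propose the SCHull graph. It has fewer than $3m$ edges, and its lengths, dihedral angles, and radii identify a generic point cloud. Sverdlov & Dym (2025) characterize the graphs on which lengths alone do so.

These guarantees concern exact equality of distances on generic clouds. In applications, two structures never agree exactly, and flat or symmetric fragments are common. A sparse graph can then report a tiny error for a deformation that the dense graph penalizes heavily. This leads to a stronger question:

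> *Can a sparse graph assign to every deformation nearly the same error as the dense graph?*

Spectral sparsification answers this for infinitesimal deformations. It says nothing about bending a flat sheet, reflecting a fragment, or rotating a domain through a large angle. We answer the question for all deformations.

### 1.1 Our contributions

- **Linear size.** In fixed dimension, every cutoff graph on every cloud has a reweighted subgraph with $O(m/\varepsilon^4)$ edges that preserves the squared-distance error of all arrangements (Corollary 3.3). In a fixed target dimension, the prescribed distances may even be arbitrary numbers (Corollary 3.4).
- **A fast construction.** For the complete graph on a cloud of fixed dimension, independent sampling achieves this in near-linear time with an extra factor $\log m$ (Theorem 3.5).
- **Unsquared distances.** For distinct points and any nonincreasing radial weight, $O_{d,\varepsilon}(m\log2\Phi)$ edges preserve the error in the distances themselves (Theorem 3.6).
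- **Limits.** The exponent $4$ is optimal, and general geometric graphs cannot be sparsified. Planar graphs such as SCHull lose a factor $\Omega(\sqrt m)$ on clouds whose radius is comparable to their root-mean-square radius (Section 3.3).

### 1.2 Organization

Section 2 fixes notation and reviews related results. Section 3 presents the construction, its guarantees, and the lower bounds. All proofs are in the appendices.

## 2 Background and Some Related Works

**Point clouds and distance errors.** Let $\mathcal V=\{1,\dots,m\}$ with $m\ge2$. An *arrangement* $\boldsymbol Y=[y_1,\dots,y_m]$ places the nodes in a Euclidean space, with coincidences allowed. Given a graph $(\mathcal V,\mathcal E)$, weights $c_e\ge0$, and real *targets* $D_e$, the *squared-distance error* is

$$E_c(\boldsymbol Y)=\sum_{ij\in\mathcal E}c_{ij}\big(\|y_i-y_j\|^2-D_{ij}\big)^2.\tag{1}$$

This is the s-stress of multidimensional scaling (Takane et al., 1977). The targets *come from* a cloud $\boldsymbol X$ if $D_{ij}=\|x_i-x_j\|^2$. We then also consider the *length error*

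$$L_c(\boldsymbol Y)=\sum_{ij\in\mathcal E}c_{ij}\big(\|y_i-y_j\|-\|x_i-x_j\|\big)^2.\tag{2}$$

Up to normalization, $L_c$ is the squared distance RMSD on the complete graph and the elastic network energy on a cutoff graph.

**Sparsifiers.** Weights $w\ge0$ on $\mathcal E$ form an *$\varepsilon$-sparsifier* for a class of arrangements if $|E_w(\boldsymbol Y)-E_c(\boldsymbol Y)|\le\varepsilon E_c(\boldsymbol Y)$ throughout that class. The *size* of $w$ is its number of nonzero entries.

Applied to the rigidity matrix, the theorem of Batson et al. (2012) preserves the Hessian of (1) at $\boldsymbol X$ with $O(dm/\varepsilon^2)$ edges. Applied to (1) as a function of the Gram matrix, it gives no saving, because that space has dimension of order $m^2$. Jambulapati et al. (2024) sparsify nonlinear losses of linear forms, but their growth conditions exclude terms that vanish on a sphere. Naor (2011) asks for linear-size sparsifiers of $\sum c_{ij}|y_i-y_j|^p$ with $p>2$. The case $D=0$ of our theorem gives them for $p=4$ on the graphs of Definition 3.1.

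**Quantitative rigidity.** Known error bounds cover random clouds (Javanmard & Montanari, 2013), anchor-based reconstruction (Zhao, 2019; Arias-Castro et al., 2020), and neighborhoods of a given framework (Holmes-Cerfon et al., 2021). Tasissa & Lai (2019) prove exact recovery from sampled distances under an incoherence assumption. We know of no earlier subquadratic sparsifier for (1) or (2) that covers all clouds and all arrangements.

Table 1: Guarantees for sparse graphs in fixed dimension.

| Method | Edges | Clouds | Guarantee |
|---|---|---|---|
| SCHull with attributes | $<3m$ | generic | exact identification |
| Spectral sparsification | $O(m/\varepsilon^2)$ | all | $1\pm\varepsilon$ for the Hessian of (1) |
| Corollary 3.3 (cutoff graphs) | $O(m/\varepsilon^4)$ | all | $1\pm\varepsilon$ for (1) at every $\boldsymbol Y$ |

**Borrowed tools.** Our sampler adapts the randomized barrier method of Lee & Sun (2015), and we use a martingale inequality of Bercu & Touati (2008). Separating large from small coordinates goes back to Friedman et al. (1989). Tangent-space decompositions and leverage sampling are standard in matrix completion (Candès & Recht, 2009; Chen et al., 2015). The new steps are Lemmas A.1 and A.3, which control the nonlinear part of the error without any assumption on $\boldsymbol Y$.

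## 3 Main Results

Throughout, $0<\varepsilon<1$ and $r=d+1$. The letter $C$ denotes absolute constants that may change from line to line.

### 3.1 Constructing the sparse graph

We use only one property of cutoff graphs.

**Definition 3.1.** A graph with weights $0<c_e\le1$ is *$(\alpha,k)$-cellular*, where $0<\alpha\le1$, if its nodes can be partitioned into *cells* such that:

1. any two nodes of a cell are joined with weight at least $\alpha$;
2. each cell has edges to at most $k-1$ other cells.

The complete graph is $(1,1)$-cellular. The cutoff graph of radius $R$ in $\mathbb R^d$ is $(1,(2\lceil\sqrt d\,\rceil+1)^d)$-cellular, as grid cubes of diameter $R$ show. Using smaller cubes, the definition also covers smooth cutoff weights in $[0,1]$ that are at least $\alpha$ up to distance $R/2$ and vanish beyond $R$.

Fix a reference cloud $\boldsymbol X$ in $\mathbb R^d$.

**Step 1: Score the nodes of each cell.** For a cell $A$, let $P$ be the orthogonal projection of $\mathbb R^A$ onto the affine functions of $(x_i)_{i\in A}$. Set

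$$h_i=P_{ii},\qquad \pi_i=h_i/\operatorname{tr}P.\tag{3}$$

Since $P$ fixes constants and has rank at most $r$, the vector $\pi$ is a probability distribution with $\pi_i\ge1/(r|A|)$. The *leverage score* $h_i$ is large, for example, at an atom that protrudes from a flat cell.

**Step 2: Sample the edges of each block.** A *block* consists of the edges inside one cell or between two cells. We draw edges from each block and weight each draw by its inverse probability. Edge $ij$ always has probability at least $c_{ij}\pi_i\pi_j/2$. The remaining probability is assigned adaptively, as in Lemma A.2.

### 3.2 Sparsity, connectivity, and rigidity

**Theorem 3.2.** *Take an $(\alpha,k)$-cellular graph, arbitrary targets, and any cloud $\boldsymbol X$ in $\mathbb R^d$. There are weights $w\ge0$ of size at most $Cr^6k^5\alpha^{-4}\,m/\varepsilon^4$ such that*

$$|E_w(\boldsymbol Y)-E_c(\boldsymbol Y)|\le\varepsilon\big(E_c(\boldsymbol Y)+E_c(\boldsymbol X)\big)$$

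*for every arrangement $\boldsymbol Y$ in every dimension.*

The idea is to write $y_i$, within each cell, as an affine function of $x_i$ plus a remainder $z_i$. On a block, the residuals in (1) then consist of a vector from a fixed space of linear dimension, plus $-2\langle z_i,z_j\rangle$. Because a distance matrix has zero diagonal, the error inside a cell bounds a fourth moment of $z$. This prevents the remainder from concentrating on a few edges.

**Corollary 3.3.** *Let $\boldsymbol X$ be any cloud in $\mathbb R^d$ and let $0<R\le\infty$. The cutoff graph of radius $R$, with targets from $\boldsymbol X$, has an $\varepsilon$-sparsifier $w$ of size $O_d(m/\varepsilon^4)$ for all arrangements in all dimensions. Moreover:*

1. *The sparse and dense graphs have the same connected components and the same length-preserving arrangements. In particular, one is rigid or globally rigid at $\boldsymbol X$ exactly when the other is.*
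2. *Suppose $R=\infty$ and the covariance matrix of $\boldsymbol X$ has least eigenvalue $\lambda>0$. Then every $\boldsymbol Y$ in $\mathbb R^d$ satisfies*

$$\min_{g\in \mathrm E(d)}\frac1m\sum_i\|y_i-gx_i\|^2\le\frac{E_w(\boldsymbol Y)}{(1-\varepsilon)\lambda m^2}.$$

Measured distances need not come from any cloud. The next result covers that case.

**Corollary 3.4.** *Every $(\alpha,k)$-cellular graph with arbitrary targets has an $\varepsilon$-sparsifier of size $O_{d,k,\alpha}(m/\varepsilon^4)$ for all arrangements in $\mathbb R^d$. For the complete graph, the size is $O(r^6m/\varepsilon^4)$.*

For the complete graph, a logarithmic factor removes the need for adaptivity.

**Theorem 3.5.** *Take the complete graph with targets from a cloud in $\mathbb R^d$, and compute $\pi$ for the single cell $\mathcal V$. Draw $T=\lceil Cr^6m\log(rm)/\varepsilon^4\rceil$ independent pairs $(i,j)$ from $\pi\times\pi$. For each draw with $i\ne j$, add $1/(2T\pi_i\pi_j)$ to $w_{ij}$. With probability at least $1-1/m$, the result is an $\varepsilon$-sparsifier for all arrangements in all dimensions. The construction takes $O(md^2+T)$ arithmetic operations.*

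The length error depends on the scale of each edge, and we treat the scales separately.

**Theorem 3.6.** *Let $\boldsymbol X$ consist of distinct points in $\mathbb R^d$, and let $\Phi$ be the ratio of its largest to its smallest distance. Let $c_{ij}=\varphi(\|x_i-x_j\|)$, where $\varphi\ge0$ is nonincreasing. There are weights $w\ge0$, supported on $O_{d,\varepsilon}(m\log2\Phi)$ edges of positive weight, such that*

$$|L_w(\boldsymbol Y)-L_c(\boldsymbol Y)|\le\varepsilon L_c(\boldsymbol Y)$$

*for every arrangement $\boldsymbol Y$ in every dimension.*

A connected molecule with bounded bond lengths and a minimum atomic separation has $\Phi=O(m)$. Hence $O_\varepsilon(m\log m)$ fixed pairs give its distance RMSD to every other conformation within a factor $1\pm\varepsilon$.

### 3.3 Limits of sparsification

The nonlinear problem needs more edges than its linearization, for which $O(m/\varepsilon^2)$ suffice.

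**Proposition 3.7.** *Let $\varepsilon\le1/2$, and take the complete graph with unit weights and any targets. In an $\varepsilon$-sparsifier, even one for arrangements on a line only, every node has degree at least $\min\{(m-1)/4,(8\varepsilon)^{-4}\}$.*

Some hypothesis on the graph is also necessary.

**Proposition 3.8.** *For every bipartite graph with unit weights and every $\varepsilon<1$, there is a nonempty open set of clouds in $\mathbb R^3$ with the following property. With targets from any such cloud, every $\varepsilon$-sparsifier for arrangements in $\mathbb R^3$ keeps every edge.*

Finally, SCHull graphs are planar, so reweighting them cannot give our guarantee.

**Proposition 3.9.** *Let $m\ge72$. Let $\boldsymbol X$ be a centered cloud in $\mathbb R^3$ with $\sigma^2=\frac1m\sum_i\|x_i\|^2>0$ and $\max_i\|x_i\|^2\le\beta\sigma^2$. Let $E$ be its error (1) on the complete graph with unit weights. If $w$ has planar support and $E\le E_w\le\kappa E$ for all arrangements in $\mathbb R^3$, then $\kappa\ge\sqrt m/(17\beta)$.*

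### 3.4 Some further discussions

Theorems 3.2 and 3.6 are existence results, and their constants are large. We make no claim of a practical speedup and report no experiments. The sampling law in Theorem 3.5 respects rigid motions and relabeling, although an individual sampled graph need not share the symmetries of the cloud. All of our errors compare arrangements with a known correspondence between their nodes.

## 4 Concluding Remarks

For the squared-distance error in fixed dimension, a dense cutoff graph can be replaced by a weighted subgraph whose edge-to-node ratio depends only on the accuracy. The worst-case order of that ratio is $\varepsilon^{-4}$. Three questions remain: whether the factor $\log2\Phi$ in Theorem 3.6 is needed, whether linear size can be reached in near-linear time, and which graphs beyond cellular ones can be sparsified.

## References

- Arias-Castro, Javanmard, Pelletier (2020). Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. *JMLR*.
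- Batson, Spielman, Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*
- Bercu, Touati (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*
- Candès, Recht (2009). Exact matrix completion via convex optimization. *Found. Comput. Math.*
- Chen, Bhojanapalli, Sanghavi, Ward (2015). Completing any low-rank matrix, provably. *JMLR*.
- Friedman, Kahn, Szemerédi (1989). On the second eigenvalue of random regular graphs. *STOC*.
- Holmes-Cerfon, Theran, Gortler (2021). Almost-rigidity of frameworks. *Comm. Pure Appl. Math.*
- Jambulapati, Lee, Liu, Sidford (2024). Sparsifying generalized linear models. *STOC*.
- Javanmard, Montanari (2013). Localization from incomplete noisy distance measurements. *Found. Comput. Math.*
- Lee, Sun (2015). Constructing linear-sized spectral sparsification in almost-linear time. *FOCS*.
- Lipton, Tarjan (1979). A separator theorem for planar graphs. *SIAM J. Appl. Math.*
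- Naor (2011). Sparse quadratic forms and their geometric applications. arXiv:1101.4324.
- Sverdlov, Dym (2025). On the expressive power of sparse geometric MPNNs. *ICLR*.
- Takane, Young, de Leeuw (1977). Nonmetric individual differences multidimensional scaling. *Psychometrika*.
- Tasissa, Lai (2019). Exact reconstruction of Euclidean distance geometry problem using low-rank matrix completion. *IEEE Trans. Inf. Theory*.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Tu, Boczar, Simchowitz, Soltanolkotabi, Recht (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.
- Wang, Huang, Baker, Sun, Tang, Wang (2025). A theoretically-principled sparse, connected, and rigid graph representation of molecules. *ICLR*.
- Zhao (2019). Noise-stable rigid graphs for Euclidean embedding. arXiv:1907.06441.

## A Missing Proofs for the Squared-Distance Error

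### A.1 Two lemmas

Write $\Delta_{ij}=\|y_i-y_j\|^2-\|x_i-x_j\|^2$, and let $\Delta_A$ be this matrix restricted to a cell $A$.

**Lemma A.1.** *On a cell $A$, let $z=(I-P)y$, with $P$ applied to each coordinate. Then $\sum_{i\in A}\|z_i\|^4/h_i\le\|\Delta_A\|_F^2$.*

*Proof of Lemma A.1.* Put $Q=I-P$ and $\Delta=\Delta_A$. Since $Q$ annihilates constants and the coordinates of $x$, we have $(Q\Delta Q)_{ij}=-2\langle z_i,z_j\rangle$. Also, $\Delta=Q\Delta Q+P\Delta+Q\Delta P$ and $\Delta_{ii}=0$. With $\mathbf e_i$ the $i$th basis vector, $\|P\mathbf e_i\|=\sqrt{h_i}$, so

$$2\|z_i\|^2=(P\Delta)_{ii}+(Q\Delta P)_{ii}\le\sqrt{h_i}\,\big(\|\Delta\mathbf e_i\|+\|\Delta Q\mathbf e_i\|\big).$$

Squaring, dividing by $h_i$, and summing gives $4\sum_i\|z_i\|^4/h_i\le2\|\Delta\|_F^2+2\|\Delta Q\|_F^2\le4\|\Delta\|_F^2$. $\square$

Suppose $e_1,\dots,e_T$ are drawn from a finite set $F$, where $e_t$ has law $p_t$ conditional on the earlier draws. Define the *multipliers* $\omega$ and the *discrepancy* of $f\in\mathbb R^F$ by

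$$\omega_e=\frac1T\sum_{t=1}^T\frac{\mathbf 1[e_t=e]}{p_t(e)},\qquad\operatorname{disc}(f)=\sum_{e\in F}(\omega_e-1)f_e.$$

Call $\omega$ *$\delta$-accurate* on a subspace $\mathcal U\subset\mathbb R^F$ if $|\operatorname{disc}(u^2)|\le\delta\|u\|^2$ for all $u\in\mathcal U$. This bounds the operator norm of a symmetric bilinear form. Summing over coordinates and using Cauchy–Schwarz gives

$$|\operatorname{disc}(\langle u_e,v_e\rangle)|\le\delta\Big(\sum_e\|u_e\|^2\Big)^{1/2}\Big(\sum_e\|v_e\|^2\Big)^{1/2}\tag{4}$$

for all vector-valued $u,v$ whose coordinates lie in $\mathcal U$.

**Lemma A.2** (after Lee & Sun, 2015). *Take subspaces of $\mathbb R^F$ whose dimensions sum to $N$, a positive probability vector $q$, and $0<\delta<1$. If $T\ge256N/\delta^2$, there are conditional laws $p_t\ge q/2$ for which $\omega$ is $\delta$-accurate on all the subspaces with probability at least $3/4$.*

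*Proof of Lemma A.2.* For each subspace, take a matrix whose columns are an orthonormal basis, and form the outer product of its row $e$ with itself. Let $M_e$ be the direct sum of these outer products. Then $M_e\succeq0$ and $\sum_eM_e=I_N$. With $H_t=\sum_{s\le t}M_{e_s}/p_s(e_s)$, we must show $\|H_T/T-I\|\le\delta$.

Set $\gamma=\delta/4$ and $b=32N/\gamma$, and define

$$u_t=b+\frac t{1-\gamma},\qquad l_t=-b+\frac t{1+\gamma},\qquad\Psi_t=\operatorname{tr}(u_tI-H_t)^{-1}+\operatorname{tr}(H_t-l_tI)^{-1}.$$

Thus $\Psi_0=\gamma/16$. Suppose $l_tI\prec H_t\prec u_tI$ and $\Psi_t\le\gamma/4$. Put $U=u_{t+1}I-H_t$ and $V=H_t-l_{t+1}I$. Since $H_t-l_tI\succeq2I$, we have $V\succeq(H_t-l_tI)/2$. Hence $\operatorname{tr}U^{-1}+\operatorname{tr}V^{-1}\le\gamma/2$, and we can choose a probability vector with

$$p_{t+1}(e)\ge q_e/2+\gamma^{-1}\operatorname{tr}\big((U^{-1}+V^{-1})M_e\big).$$

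The increment $G=H_{t+1}-H_t$ has conditional mean $I$ and satisfies $G\preceq\gamma U$ and $G\preceq\gamma V$. So $H_{t+1}$ stays between the barriers, and

$$(U-G)^{-1}\preceq U^{-1}+\frac{U^{-1}GU^{-1}}{1-\gamma},\qquad(V+G)^{-1}\preceq V^{-1}-\frac{V^{-1}GV^{-1}}{1+\gamma}.$$

Taking traces and conditional expectations, and using convexity of $1/x$, we get

$$\mathbb E_t\Psi_{t+1}\le\operatorname{tr}\Big(U-\frac I{1-\gamma}\Big)^{-1}+\operatorname{tr}\Big(V+\frac I{1+\gamma}\Big)^{-1}=\Psi_t.$$

If $\Psi_t$ ever exceeds $\gamma/4$, freeze it and draw the remaining edges from $q$. By the maximal inequality for nonnegative supermartingales, this has probability at most $1/4$. Otherwise $\|H_T/T-I\|\le b/T+\gamma/(1-\gamma)\le\delta$. $\square$

### A.2 Sparsifying one block

Let $F\subset A\times B$ have weights $0<c_e\le1$ and targets $D_e$. If $A$ and $B$ are the same cell, treat them as disjoint copies. Let $E_F$ be the error (1) on $F$. Put $n=|A|+|B|$, $f_i=(1,x_i)\in\mathbb R^r$, and $\mu_{ij}=c_{ij}\pi_i\pi_j$. Define two subspaces of $\mathbb R^F$:

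$$\mathcal U_1=\big\{\sqrt{c_{ij}}\,(g_0D_{ij}+g_i\cdot f_j+f_i\cdot g_j):g_0\in\mathbb R,\ g_i,g_j\in\mathbb R^r\big\},$$

$$\mathcal U_2=\big\{\sqrt{\mu_{ij}}\,(a_i+b_j):a\in\mathbb R^A,\ b\in\mathbb R^B\big\}.$$

**Lemma A.3.** *Let $0<\theta<1$ and $T\ge r^2n/\theta^4$, and suppose $p_t\ge\mu/2$ for all $t$. Let $\mathcal S$ be the event that $\omega$ is $\theta^2$-accurate on $\mathcal U_1$ and $\mathcal U_2$. On $\mathcal S$, outside an event of probability at most $1/(4n)$, every $\boldsymbol Y$ in every dimension satisfies*

$$\big|\operatorname{disc}\big(c_{ij}(\|y_i-y_j\|^2-D_{ij})^2\big)\big|\le C\theta\big(E_F(\boldsymbol Y)+r\|\Delta_A\|_F^2+r\|\Delta_B\|_F^2\big).$$

*Proof of Lemma A.3.* On either cell, write $\|a\|_4^4=\sum_i\pi_i\|a_i\|^4$. The main task is to show that

$$\big|\operatorname{disc}(u_{ij}\sqrt{\mu_{ij}}\,a_ib_j)\big|\le C\theta\|u\|\,\|a\|_4\|b\|_4\tag{5}$$

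for all $u\in\mathcal U_1$, $a\in\mathbb R^A$, and $b\in\mathbb R^B$.

**Step 1: Sign vectors.** Fix $u\in\mathcal U_1$ with $\|u\|\le1$, and fix $a,b$ with entries in $\{0,\pm1\}$. Let $\xi_t$ be the value of $u_{ij}\sqrt{\mu_{ij}}\,a_ib_j/p_t(ij)$ at the edge $e_t$. Then $\xi_t^2\le2u_{e_t}^2/p_t(e_t)$. Consequently $\mathbb E_{t-1}\xi_t^2\le2$, and $\sum_t\xi_t^2\le2T\sum_e\omega_eu_e^2\le4T$ on $\mathcal S$.

The discrepancy in (5) equals $T^{-1}\sum_t\bar\xi_t$, where $\bar\xi_t=\xi_t-\mathbb E_{t-1}\xi_t$. On $\mathcal S$,

$$\Sigma:=\sum_t\big(\bar\xi_t^2+\mathbb E_{t-1}\bar\xi_t^2\big)\le14T.$$

The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. Applying it at each step gives $\mathbb E\exp(\lambda\sum_t\bar\xi_t-\lambda^2\Sigma/2)\le1$ for every real $\lambda$. Hence

$$\mathbb P\big(\mathcal S\text{ holds and }|\operatorname{disc}|\ge x\big)\le2e^{-Tx^2/28}.$$

At most $(2en/s)^s$ pairs $(a,b)$ have $s$ nonzero entries in total. On the edges between their supports, $\mathcal U_1$ restricts to a space of dimension at most $rs+1$. The image of the unit ball of $\mathcal U_1$ in that space has a $1/2$-net, in the norm it defines, with at most $5^{rs+1}$ points. Each net point lifts to some $u$ with $\|u\|\le1$. A linear functional on the image is bounded by twice its largest absolute value on the net.

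Since $s\log(en/s)\ge\log(en)$ for $1\le s\le n$, a union bound shows the following. On $\mathcal S$, outside an event of probability $1/(4n)$,

$$\big|\operatorname{disc}(u\sqrt\mu\,a_ib_j)\big|\le C\sqrt{\frac{rs\log(en/s)}T}\le C\sqrt{\frac{rs^{3/4}n^{1/4}}T}\tag{6}$$

for all such $u,a,b$ and all $s$. By bilinearity, (6) extends to entries in $[-1,1]$ on the same supports. The rest of the proof is deterministic.

**Step 2: Small entries.** Normalize $\|u\|=\|a\|_4=\|b\|_4=1$, and choose a power of two $M\in[1/\theta,2/\theta)$. Level $0$ of $a$ consists of the nodes with $|a_i|\le1$. Level $\nu\ge1$ consists of those with $2^{\nu-1}<|a_i|\le2^\nu$. Since $\pi_i\ge1/(r|A|)$, level $\nu$ has at most $r|A|16^{1-\nu}$ nodes. Define the levels of $b$ in the same way.

Apply (6) to each pair of levels, with $s\le rn16^{1-\min(\nu,\nu')}$. The edges with $|a_i|,|b_j|\le M$ contribute at most

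$$C\theta^2\sum_{2^\nu,\,2^{\nu'}\le M}2^{\nu+\nu'}\,2^{-\frac32\min(\nu,\nu')}\le C\theta^2M\le C\theta.$$

**Step 3: Large entries.** By (4) on $\mathcal U_2$, and since $\mu_{ij}\le\pi_i\pi_j$,

$$\sum_{ij:\,|a_i|>M}(\omega_{ij}+1)\mu_{ij}a_i^2b_j^2\le\theta^2+2\sum_{|a_i|>M}\pi_ia_i^2\sum_j\pi_jb_j^2\le\theta^2+2M^{-2}\le3\theta^2.$$

The same bound holds for the edges with $|b_j|>M$. Also, $\sum_e(\omega_e+1)u_e^2\le3$. By Cauchy–Schwarz, all these edges contribute at most $\sqrt{18}\,\theta$. This proves (5).

**Step 4: Expanding the error.** Let $z$ be as in Lemma A.1 on each cell. Put $\zeta_i=z_i/\sqrt{\pi_i}$ and $Z=\|\zeta_A\|_4\|\zeta_B\|_4$. That lemma gives

$$Z^2\le r\|\Delta_A\|_F\|\Delta_B\|_F.\tag{7}$$

There are linear maps $S_A,S_B$ with $y_i=S_Af_i+z_i$ on $A$ and $y_j=S_Bf_j+z_j$ on $B$. Therefore

$$\|y_i-y_j\|^2=\|y_i\|^2+\|y_j\|^2-2\langle S_Af_i,y_j\rangle-2\langle z_i,S_Bf_j\rangle-2\langle z_i,z_j\rangle.$$

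It follows that $\sqrt{c_{ij}}\,(\|y_i-y_j\|^2-D_{ij})=u_{ij}-2v_{ij}$, where $u\in\mathcal U_1$ and $v_{ij}=\sqrt{\mu_{ij}}\langle\zeta_i,\zeta_j\rangle$. We have $\|v\|\le Z$, so $\|u\|\le E_F(\boldsymbol Y)^{1/2}+2Z$. We bound the three terms of $(u-2v)^2$.

- Accuracy on $\mathcal U_1$ gives $|\operatorname{disc}(u^2)|\le\theta^2\|u\|^2$.
- Since $v_{ij}^2=\mu_{ij}\langle\zeta_i\otimes\zeta_i,\zeta_j\otimes\zeta_j\rangle$, inequality (4) on $\mathcal U_2$ gives $|\operatorname{disc}(v^2)|\le\theta^2Z^2$.
- Let $g$ be a standard Gaussian vector, and set $a_i=\langle g,\zeta_i\rangle$ and $b_j=\langle g,\zeta_j\rangle$. Then $\mathbb E\,a_ib_j=\langle\zeta_i,\zeta_j\rangle$ and $\mathbb E\|a\|_4\|b\|_4\le\sqrt3\,Z$. Averaging (5) gives $|\operatorname{disc}(uv)|\le C\theta\|u\|Z$.

Adding these bounds and using (7) completes the proof. $\square$

### A.3 Assembling the blocks

*Proof of Theorem 3.2.* Orient the edges inside each cell arbitrarily. In each block, apply Lemma A.2 to $\mathcal U_1$ and $\mathcal U_2$, with $\delta=\theta^2$ and $q=\mu/\sum_e\mu_e\ge\mu$. The two dimensions sum to at most $rn+n+1$, so $T=\lceil Cr^2n/\theta^4\rceil$ meets the requirements of Lemmas A.2 and A.3. The conclusion of Lemma A.3 therefore holds with positive probability. Fix such an outcome in each block, and set $w_e=c_e\omega_e$.

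For each pair inside a cell, $\Delta_{ij}$ is the difference of the residuals of $\boldsymbol Y$ and $\boldsymbol X$, and $c_{ij}\ge\alpha$. Thus

$$\sum_A\|\Delta_A\|_F^2\le\frac4\alpha\big(E_c(\boldsymbol Y)+E_c(\boldsymbol X)\big).$$

Each cell occurs at most $k+1$ times as a side of a block. The total discrepancy is at most $C\theta(rk/\alpha)(E_c(\boldsymbol Y)+E_c(\boldsymbol X))$, and the total size is at most $Ckr^2m/\theta^4$. Take $\theta=\varepsilon\alpha/(Crk)$. $\square$

*Proof of Corollary 3.3.* Here $E_c(\boldsymbol X)=0$, so Theorem 3.2 gives the sparsifier. The functions $E_w$ and $E_c$ have the same zeros. If a dense edge left a component of the sparse graph, translating that component far away would give $E_w=0<E_c$. This proves part 1.

For part 2, center both clouds and let $G_X,G_Y$ be their Gram matrices. Centering the rows and columns of $\Delta$ gives $-2(G_Y-G_X)$, so $\|G_Y-G_X\|_F^2\le\|\Delta\|_F^2/4=E_c(\boldsymbol Y)/2$. Lemma 5.4 of Tu et al. (2016) states that

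$$\|G_Y-G_X\|_F^2\ge2(\sqrt2-1)\,\sigma_d(\boldsymbol X)^2\min_{Q\in \mathrm O(d)}\|\boldsymbol Y-Q\boldsymbol X\|_F^2.$$

The least singular value satisfies $\sigma_d(\boldsymbol X)^2=m\lambda$, and $E_c\le E_w/(1-\varepsilon)$. The claim follows. $\square$

*Proof of Corollary 3.4.* After one node of each component is fixed, $E_c$ is coercive on arrangements in $\mathbb R^d$. It therefore has a minimizer $\boldsymbol X$. Apply Theorem 3.2 with this reference and $\varepsilon/2$. $\square$

*Proof of Theorem 3.5.* Use Lemma A.3 with $F=\mathcal V\times\mathcal V$, unit weights, $p_t=\mu=\pi\times\pi$, and $\theta=\varepsilon/(Cr)$. Here $E_F=\|\Delta\|_F^2=2E_c$, so it remains to bound the probability of $\mathcal S$.

Let $U$ be the range of $P$. Since the targets come from $\boldsymbol X$, we have $\mathcal U_1=\mathbb R^m\otimes U+U\otimes\mathbb R^m$. Its orthogonal projection has diagonal entries $h_i+h_j-h_ih_j\le r(\pi_i+\pi_j)$. The same formula, with $U$ replaced by the span of $\sqrt\pi$, bounds the diagonal for $\mathcal U_2$ by $\pi_i+\pi_j$.

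In the notation of Lemma A.2, the independent matrices $M_e/\mu_e$ therefore have mean $I_N$ and norm at most $K=2r^2m$, with $N\le4rm$. The matrix Chernoff inequality (Tropp, 2012) says that their average is within $\delta$ of $I_N$ except with probability $2N\exp(-T\delta^2/(3K))$. For $\delta=\theta^2$ and the stated $T$, this is at most $1/(2m)$.

Computing the scores takes $O(md^2)$ operations, and alias sampling takes $O(m+T)$. $\square$

## B Missing Proof for the Length Error

*Proof of Theorem 3.6.* We may assume that the space containing $\boldsymbol Y$ contains $\mathbb R^d$. For a pair $ij$, write $s=\|x_i-x_j\|$, $t=\|y_i-y_j\|$, and $\rho=t-s$.

**Step 1: Reduction to one scale.** For each power of two $\lambda$, take a grid with cells of diameter $\lambda/2$. Group the edges of positive weight with $s\in[\lambda,2\lambda)$ into blocks $F\subset A\times B$, where $|A|\le|B|$. Each cell lies in $O_d(1)$ blocks.

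Within a block, divide lengths by $\lambda$ and weights by $\varphi(\lambda)$. Now $1\le s<2$ and $c\le1$ on $F$. Define

$$\Theta_A=\sum_{i,i'\in A}\min(\Delta_{ii'}^2,1),\qquad W=\sum_Fc\rho^2+\Theta_A+\Theta_B.$$

For each sufficiently small $\tau>0$, we will find multipliers $\omega$ of size $O_{d,\tau}(|A|+|B|)$ such that

$$|\operatorname{disc}(c\rho^2)|\le C\tau W\quad\text{for all }\boldsymbol Y.\tag{8}$$

This suffices. In the original units, a pair contributes to the terms $\Theta$ at most $O_d(1)$ times

$$\sum_{\lambda\ge2s}\varphi(\lambda)\min(\Delta^2/\lambda^2,\lambda^2)\le C\varphi(s)\rho^2.$$

To check this inequality, use $\varphi(\lambda)\le\varphi(s)$. If $|\rho|\le s$, then $\Delta^2\le9\rho^2s^2$ and the sum is geometric. If $|\rho|>s$, the minima sum to at most $C|\Delta|\le C\rho^2$. Summing (8) thus gives discrepancy $O_d(\tau)L_c(\boldsymbol Y)$. Only $O(\log2\Phi)$ scales contain edges, which gives the size bound.

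**Step 2: Choosing the multipliers.** Let $\eta$ be a small absolute multiple of $\tau^4$. Split $A$ and $B$ into $O_d(\eta^{-d})$ *groups* of diameter at most $\eta$ in $\boldsymbol X$. Pairs of groups divide $F$ into sub-blocks $F'$.

Apply Lemmas A.2 and A.3 with weights $c/(4s^2)$, targets $s^2$, and $\theta=\tau/r$. In Lemma A.2, also include the space $\{\sqrt{c_{ij}}\,(a_i+b_j)\mathbf 1_{F'}\}$ for every sub-block. Use an accuracy $\delta\le\theta^2$, to be chosen in Step 5 as a function of $d$ and $\tau$. This gives multipliers of the required size, independent of $\boldsymbol Y$.

By (4), these multipliers control inner products $c_{ij}\langle a_i,b_j\rangle$ on each sub-block. If $f$ depends on one endpoint only, writing its positive and negative parts as squares gives

$$|\operatorname{disc}(cf\mathbf 1_{F'})|\le\delta\sum_{F'}c|f|.\tag{9}$$

**Step 3: Removing large displacements.** Fix $\boldsymbol Y$. By averaging, there is a node $i_0\in A$ such that at most $\Theta_A/|A|$ nodes of $A$ lie at distance at least $2$ from $y_{i_0}$ in $\boldsymbol Y$. Choose $j_0\in B$ similarly, and translate so that $y_{j_0}=0$. Call $j\in B$ *remote* if $\|y_j\|\ge2$. Since $|A|\le|B|$, the edges at remote nodes have total $c$-weight at most $\Theta_B$. By (9), their $\omega c$-weight is at most $2\Theta_B$.

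Let $\Pi$ be the nearest-point projection onto the ball of radius $10$, and put $y''=y-\Pi y$. This is a 1-Lipschitz function of $y$. Define $y'=\Pi y$ on $B$, and also on $A$ if $\|y_{i_0}\|\le8$. If $\|y_{i_0}\|>8$, define instead on $A$

$$y_i'=\begin{cases}y_i,&\|y_i\|\le6,\\ x_i-x_{i_0},&\|y_i\|>6.\end{cases}$$

In every case $\|y'\|\le10$. Apart from at most $\Theta_A/|A|$ nodes, $y'$ on $A$ either equals $y$ or is a translate of $x$. The same holds on $B$. The matrices $\Delta'$ formed from $y'$ therefore satisfy

$$\|\Delta_A'\|_F^2\le C\Theta_A,\qquad\|\Delta_B'\|_F^2\le C\Theta_B.\tag{10}$$

Let $t'$ and $t''$ be the lengths of a pair in $y'$ and $y''$. Then $t'\le20$ and $|t-t''|\le20$. Define $K$ by

$$\rho^2=\frac{(t'^2-s^2)^2}{4s^2}+t''^2+K.\tag{11}$$

We always have $|K|\le C(1+t)$. Call an edge *calm* if $j$ is not remote and $|\rho|\le1$. On a calm edge $\|y_i\|\le5$, so $t'=t$, $t''=0$, and $|K|\le C|\rho|^3$. The other edges have total weight at most $W$.

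The first two terms of (11) are at most $C\rho^2$ on calm edges and at most $C(1+\rho^2)$ elsewhere. Their weighted sums are thus at most $CW$. Lemma A.3 and (10) bound the discrepancy of the first by $C\tau W$. Accuracy on the sub-blocks bounds that of the second by $C\delta W$. It remains to treat $K$.

**Step 4: Rounding the remainder.** Choose a representative in each group. Call a node *irregular* if its $y$ or $y'$ differs from that of its representative by more than $2\eta$. Such a pair has $\Delta\ge3\eta^2$ or $\Delta'\ge3\eta^2$. By (10) and averaging, we can choose the representatives so that each group $A'$ with irregular set $I$ satisfies

$$|A'|\,|I|\le C\eta^{-4}W,\tag{12}$$

and likewise in $B$.

Replace the data $(y,y',y'')$ of each regular node by those of its representative. In each nonempty sub-block, replace $s$ by the length of one fixed edge. Bars denote the resulting quantities. By (11), $|\bar K-K|\le C\eta(1+\bar t)$. Our choice of $\eta$ makes this at most $\tau^3/2$ when $\bar t\le2/\tau$.

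Let $\chi$ be continuous with values in $[0,1]$, equal to $1$ up to $1/\tau$ and to $0$ from $2/\tau$ on. Set

$$K^*=\chi(\bar t)\operatorname{sign}(\bar K)\max(|\bar K|-\tau^3,0).$$

If $\bar t\le1/\tau$, then $|K-K^*|\le3\min(|K|,\tau^3)$. If $\bar t>1/\tau$, then $|K-K^*|\le C(1+t)\le C\tau\rho^2$. Using $|K|\le C|\rho|^3$ on calm edges, we obtain in both cases

$$|K-K^*|\le C\tau\big(\rho^2+\mathbf 1[j\text{ is remote}]\big).\tag{13}$$

Moreover, $K^*\ne0$ forces $|K|\ge\tau^3/2$, so the edge is not calm or has $|\rho|\ge\tau/C$. The support of $K^*$ in $F$ therefore has weight at most $C\tau^{-2}W$.

**Step 5: The discrepancy of $K^*$.** The value $K^*$ is a continuous function of $(e^{-\bar t^2},e^{-\bar t'^2},e^{-\bar t''^2},\bar s)$ on a fixed compact set. Indeed, $\bar t'\le20$, $|\bar t-\bar t''|\le20$, and $K^*=0$ for large $\bar t$. Given $\xi>0$, approximate this function within $\xi$ by a polynomial.

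Fix a sub-block $F'\subset A'\times B'$. There $\bar s$ is constant, and each monomial in the exponentials is a Gaussian kernel, hence an inner product of unit vectors. Consequently

$$|K^*_{ij}-\langle a_i,b_j\rangle|\le\xi,\qquad\|a_i\|^2,\|b_j\|^2\le\Gamma=\Gamma(\tau,\xi)$$

on $A'\times B'$, where $a_i$ and $b_j$ depend only on the rounded data of their nodes. They take constant values $a_*$ and $b_*$ outside the irregular sets $I\subset A'$ and $J\subset B'$.

The rest of this step is symmetric in the two groups, so assume $|A'|\le|B'|$. Write $\operatorname{vol}$ for the weight of the edges of $F'$ at a set of nodes. Let $N$ be the weight of the support of $K^*$ in $F'$, plus $|A'||I|+|B'||J|$. By (12), $N\le C\eta^{-4}W$.

Let $O$ be the set of $i\in A'$ for which $K^*_{ij}\ne0$ at regular $j$. It contains all regular nodes of $A'$ or none of them. We have

$$\operatorname{vol}(J)\le N,\qquad\operatorname{vol}(O)\le N,\qquad\operatorname{vol}(I)\operatorname{vol}(J)\le|I||B'||A'||J|\le N^2.$$

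The kernel $K^*$ vanishes unless $i\in O$ or $j\in J$. By (9), replacing it by $\langle a_i,b_j\rangle$ on those edges changes the discrepancy by at most $6\xi N$. Put $a_i'=a_i\mathbf 1[i\notin O]$, and let $a_*'$ be its value at regular nodes. The replacement equals

$$\langle a_i,b_*\rangle\mathbf 1_O(i)+\langle a_*',b_j\rangle\mathbf 1_J(j)+\langle a_i\mathbf 1_O(i),\,b_j-b_*\rangle+\langle a_i'-a_*',\,b_j\mathbf 1_J(j)\rangle.$$

Apply (9) to the first two terms and (4) to the last two. By the volume bounds, each has discrepancy at most $2\delta\Gamma N$.

There are $O_d(\eta^{-2d})$ sub-blocks, so $|\operatorname{disc}(cK^*)|\le O_d(\eta^{-2d-4})(\xi+\delta\Gamma)W$. Choose $\xi$ and then $\delta$ to make this at most $\tau W$. Both depend only on $d$ and $\tau$.

Combining this bound with Step 3 and (13) gives

$$|\operatorname{disc}(c\rho^2)|\le C\tau\Big(W+\sum_F\omega c\rho^2\Big)\le C\tau\big(2W+|\operatorname{disc}(c\rho^2)|\big).$$

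For small $\tau$, this is (8). $\square$

## C Missing Proofs of the Lower Bounds

*Proof of Proposition 3.7.* Scale an arrangement on the line to infinity. The targets drop out, so $Q_w(y)=\sum w_{ij}(y_i-y_j)^4$ is within a factor $1\pm\varepsilon$ of $Q(y)=\sum_{i<j}(y_i-y_j)^4$.

Let a node $v$ have $k\le(m-1)/4$ neighbors and weighted degree $w_v$. Testing the indicator of $v$ gives $w_v\ge(m-1)/2$, so $k\ge1$. Put $t=k^{-1/4}$. Let $y^\pm$ equal $1$ at $v$, $\pm t$ at its neighbors, and $0$ elsewhere. Then

$$Q_w(y^-)-Q_w(y^+)=8(t+t^3)w_v,\qquad Q(y^\pm)=2(m-1-k)+k(1\mp t)^4.$$

Hence $8(t+t^3)(w_v-k)\le\varepsilon\,(Q(y^+)+Q(y^-))\le16\varepsilon(m-1)$. Since $w_v-k\ge(m-1)/4$, we get $t\le8\varepsilon$. $\square$

*Proof of Proposition 3.8.* Take two distinct planes through the origin with unit normals $n_A,n_B$ that are not perpendicular. Place the two sides $A,B$ of the graph in the respective planes, away from their intersection.

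For an edge $e=ij$ with $i\in A$, form $\boldsymbol Y_e$ by reflecting $x_i$ in the plane of $B$ and $x_j$ in the plane of $A$. Every other edge keeps its length. The squared length of $e$ changes by

$$-8\langle x_i,n_B\rangle\langle x_j,n_A\rangle\langle n_A,n_B\rangle\ne0.$$

Keep these test arrangements and perturb $\boldsymbol X$. Fix $0<\gamma<(1-\varepsilon)/4$. For all sufficiently small perturbations, the terms of $E_c(\boldsymbol Y_e)$ other than that of $e$ sum to at most $\gamma$ times that term. The upper sparsifier inequality then forces $w_e\le4$ for every $e$. If some $w_e=0$, then $E_w(\boldsymbol Y_e)\le4\gamma E_c(\boldsymbol Y_e)$, which violates the lower inequality. $\square$

*Proof of Proposition 3.9.* For $U\subset\mathcal V$, put $\operatorname{cut}_w(U)=\sum_{i\in U,j\notin U}w_{ij}\|x_i-x_j\|^2$, and let $\operatorname{cut}(U)$ be the same sum with unit weights. Translate $U$ infinitesimally along each of the three axes and add the leading terms of the errors. This gives

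$$\operatorname{cut}(U)\le\operatorname{cut}_w(U)\le\kappa\operatorname{cut}(U).$$

By Lipton & Tarjan (1979), a planar graph has a set $S$ of at most $\sqrt{8m}$ nodes whose removal leaves two parts, each with at most $2m/3$ nodes and with no edges between them. Since $m\ge72$, the larger part $U$ has at least $m/3$ nodes. As the cloud is centered,

$$\operatorname{cut}(U)=|U^c|\sum_{i\in U}\|x_i\|^2+|U|\sum_{j\notin U}\|x_j\|^2+2\Big\|\sum_{i\in U}x_i\Big\|^2\ge\frac{m^2\sigma^2}3.$$

Every sparse edge leaving $U$ ends in $S$, and $\operatorname{cut}(\{v\})=m(\|x_v\|^2+\sigma^2)\le2\beta m\sigma^2$. Therefore $m^2\sigma^2/3\le\sqrt{8m}\cdot2\kappa\beta m\sigma^2$, which gives $\kappa\ge\sqrt m/(17\beta)$. $\square$
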